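# Reducing Exact Single-Source Shortest Paths to Crude Approximation and to Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give two black-box reductions for the single-source shortest paths (SSSP) problem with non-negative, polynomially bounded integer edge weights in the CONGEST and PRAM models.

The first is deterministic. It computes exact distances in a directed graph with $2^{O(\sqrt{\log n\log\alpha})}$ calls to an arbitrary $\alpha$-approximation algorithm for directed graphs, for any $2\le\alpha\le n$. An $n^{o(1)}$-approximation thus yields an exact algorithm with overhead $n^{o(1)}$. Earlier reductions with this few calls needed ratio $1+o(1)$ or estimates that dominate the edge weights.

The second is randomized. It computes exact distances in a directed graph with polylogarithmically many calls to an exact algorithm for *undirected* graphs, on instances larger by a polylogarithmic factor. In the CONGEST model it spends $\tilde O(\sqrt n+D)$ further rounds, where $D$ is the network diameter. In the PRAM model it improves the $n^{o(1)}$ overhead of Haeupler, Jiang, and Saranurak.

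Consequently, exact undirected SSSP, exact directed SSSP, and $n^{o(1)}$-approximate directed SSSP have the same randomized complexity, up to $n^{o(1)}$ factors and this additive term.

## 1 Introduction

We study how the exact and approximate versions of the single-source shortest paths (SSSP) problem are related in distributed and parallel computing. Approximation in undirected graphs is well understood. For constant $\epsilon>0$, a $(1+\epsilon)$-approximation takes $\tilde O(\sqrt n+D)$ rounds in the CONGEST model, and near-linear work and polylogarithmic depth in the PRAM model [BKKL17, RGH+22]. Here $n$ is the number of nodes, $D$ is the diameter of the network, and $\tilde O(\cdot)$ hides polylogarithmic factors.

Exact algorithms are built from approximate ones. Forster and Nanongkai [FN18] obtained $\tilde O(\sqrt{nD})$ rounds from the recursive scaling technique of Gabow [Gab85] and Klein and Subramanian [KS97]. They point out two demands that this technique makes. The approximation algorithm must handle directed graphs, even if the input is undirected. And its estimates must *dominate* the edge weights, meaning that $\hat d(v)\le\hat d(u)+w(u,v)$ for every edge $(u,v)$. We ask whether these demands belong to the technique or to the problem.

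Two partial answers are known. Rozhoň, Haeupler, Martinsson, Grunau, and Zuzic [RHM+23] showed that domination can be enforced if the approximation ratio is $1+O(1/\log n)$. Their method compounds the ratio over $\Theta(\log n)$ levels, so a constant ratio causes a polynomial loss. Haeupler, Jiang, and Saranurak [HJS26a] gave PRAM reductions, with overhead $n^{o(1)}$, from exact directed SSSP to exact undirected SSSP and to $(1+1/\mathrm{polylog}\,n)$-approximation in directed acyclic graphs (DAGs). For maximum flow they show that even an $n^{o(1)}$-approximation suffices. For shortest paths they note that current techniques already fail at ratio $1.01$.

### 1.1 Our Results

Throughout, edge weights are non-negative integers bounded by a polynomial in $n$, and an algorithm used as a black box must accept any fixed polynomial bound. We write $m$ for the number of edges and assume $m\ge n$. A *sorted DAG* is a DAG given with a topological order.

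Our first result removes the demand for domination for every subpolynomial ratio.

**Theorem 1.1.** *Let $2\le\alpha\le n$, and let $\mathcal A$ be an $\alpha$-approximate SSSP algorithm for directed graphs. For some $\kappa=2^{O(\sqrt{\log n\log\alpha})}$, there is a deterministic reduction from exact directed SSSP to $\mathcal A$ with the following costs.*

*(a) If $\mathcal A$ takes $T(n,D)$ rounds in the CONGEST model, the exact algorithm takes $\kappa\cdot(T(2n,D)+D)$ rounds. The same holds in the Broadcast CONGEST model.*

*(b) In the PRAM model, it makes $\kappa$ calls to $\mathcal A$ on graphs with $n+1$ nodes and $O(m)$ edges, and spends additional work $\kappa m$ and depth $\kappa$. If the input is a sorted DAG, so are all these graphs.*

The overhead is $n^{o(1)}$ for $\alpha=n^{o(1)}$ and $n^{O(\sqrt\delta)}$ for $\alpha=n^\delta$. The algorithm $\mathcal A$ only has to return numbers. It need not return paths, and its answers to different calls may be inconsistent.

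Our second result shows that directed graphs cannot be avoided. Any exact algorithm for undirected graphs also solves the directed problem at nearly the same cost.

**Theorem 1.2.** *There is a randomized reduction from exact directed SSSP to exact undirected SSSP that succeeds with high probability and has the following costs.*

*(a) If the undirected problem takes $T(n,D)$ rounds in the CONGEST model, the directed problem takes $\tilde O(T(n',D)+\sqrt n+D)$ rounds, for some $n'=\tilde O(n)$.*

*(b) In the PRAM model, it makes $O(\log^8n)$ calls on graphs with $O(n\log^3n)$ nodes and $O(m\log^5n)$ edges, and spends additional work $\tilde O(m)$ and polylogarithmic depth. The calls may instead go to an exact algorithm for sorted DAGs.*

Part (b) reduces the overhead of [HJS26a] from $n^{o(1)}$ to polylogarithmic. We know of no earlier reduction of this kind in the CONGEST model. Forster and Nanongkai regard single-source reachability as a barrier for directed SSSP. By part (a), it is also a barrier for exact SSSP in undirected graphs.

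Call a complexity bound *regular* if multiplying $n$ and $m$ by factors of at most $c\ge 2$ increases it by a factor of at most $c^{O(1)}$.

**Corollary 1.3.** *Fix a regular bound of at least $\sqrt n+D$ rounds in the CONGEST model, or regular bounds on work (at least $m$) and depth in the PRAM model. If one of the following problems has a randomized algorithm that meets the bounds up to $n^{o(1)}$ factors, then all of them do:*

1. *exact SSSP in undirected graphs;*
2. *exact SSSP in directed graphs;*
3. *$\alpha$-approximate SSSP in directed graphs, for some $\alpha=n^{o(1)}$;*
4. *(PRAM only) $\alpha$-approximate SSSP in sorted DAGs, for some $\alpha=n^{o(1)}$.*

These are reductions, and by themselves they do not give a faster algorithm. They show that any polynomial improvement for one of the problems carries over to the others.

**Additional Results.** The first reduction also works for multi-pass streaming algorithms. It further implies that, in the PRAM model, directed low-diameter decomposition with loss $n^{o(1)}$ is as hard as exact SSSP, up to $n^{o(1)}$ factors.

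### 1.2 Further Related Work

The bounds of [FN18] were improved in [CM20, CF23, RHM+23]. For recent parallel and streaming algorithms, see [ABPS26, HLMT26]. Ghaffari and Trygub [GT24] obtain exact distances from approximate ones by a recursion that, as they remark, tolerates a polylogarithmic ratio. It processes distance ranges one after another and takes $\tilde O(n)$ rounds.

Our second reduction builds on several known ideas. Overlapping cuts in directed graphs appear in [Fin18, Li25, HJS26b], and our three-way split in Section 4.4 has the same shape as Li's. Distances in a directed graph are approximated by DAGs in [AHW25, HJS26a]. Building a structure scale by scale with its own help appears in [RGH+22, HJS26a].

### 1.3 Overview of Techniques

For Theorem 1.1 we follow [RHM+23]: we keep a function that dominates up to an additive error, and we shrink the error by working on all its level sets in parallel. The new step is to cross each level set in about $K$ small moves, each made by one call to $\mathcal A$. This shrinks the error by a factor $K$ but loses the factor $O(\alpha)$ only once. With $q$ levels we need $K=n^{O(1/q)}$ and lose $O(\alpha)^q$ in total. Balancing the two gives the theorem.

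For Theorem 1.2 we use a hierarchy of slightly overlapping clusters. It defines a DAG of near-linear size whose distances give dominating estimates. The losses of its levels add up rather than multiply, so the ratio is polylogarithmic.

The difficulty is a circular dependence. Building a hierarchy takes exact distances, exact distances take scaling, and each scaling step changes the weights and so needs a new hierarchy. Our main observation is that a hierarchy for any scaled weights can be *derived* from one for the original weights, without computing any distances. One hierarchy therefore yields exact distances. These in turn yield a new hierarchy whose quality does not depend on that of the old one. We can thus start from uniform weights and move gradually to the true ones without accumulating any loss.

### 1.4 Organization

Section 2 contains definitions and known tools. Sections 3 and 4 develop the two reductions independently of the model. Section 5 implements them in the CONGEST model. Section 6 gives the PRAM implementation and the additional results.

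## 2 Preliminaries

### 2.1 Models and Problem Formulation

In the CONGEST model, $n$ processors with $O(\log n)$-bit identifiers form a connected undirected network $N$ of diameter $D$. In each round, a processor may send $O(\log n)$ bits over each of its links. In the Broadcast CONGEST model it must send the same message over all of them.

The input graph $G=(V,E,w)$ has the processors as its nodes. Each edge runs along a link and is known to its endpoints. Weights lie in $\{0,\dots,W\}$ with $W=n^{O(1)}$, and all nodes know $n$ and $W$. In the PRAM model we measure work and depth.

Exact SSSP asks for the distance $d_G(s,v)$ from a source $s$ to every node $v$. An $\alpha$-approximation returns values between $d_G(s,v)$ and $\alpha\,d_G(s,v)$. A randomized black box must be correct with high probability. As we make polynomially many calls, we treat all of them as correct.

For the exact problem, it makes no difference whether zero weights or unused links are allowed. Replacing $w$ by $nw+1$ makes all weights positive, and the old distances are recovered by dividing by $n$ and rounding down. An unused link can be given a prohibitive weight.

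### 2.2 Notation and Terminology

For $S\subseteq V$, let $d_G(S,v)=\min_{u\in S}d_G(u,v)$ and $\mathrm{Ball}(S,r)=\{v:d_G(S,v)\le r\}$. We drop the subscript when the graph is clear. A set $X$ is *connected* if $G[X]$ is connected when directions are ignored. Graphs have no loops. They may have parallel edges, of which only the lightest is passed to a black box.

A function $f$ is *$c$-Lipschitz on $X$* if $f(v)\le f(u)+c\,w(u,v)$ for every edge $(u,v)$ of $G[X]$. A *potential* is a function that is $1$-Lipschitz on $V$, that is, one with the domination property. A potential $\phi$ defines non-negative *reduced weights*
$$w_\phi(u,v)=w(u,v)+\phi(u)-\phi(v).$$

A *$\Lambda$-step* for a source set $S$ and a bound $\Gamma>0$ is a potential $\psi\ge0$ that vanishes on $S$ and satisfies $\psi(v)\ge\Gamma/\Lambda$ whenever $d(S,v)\ge\Gamma/2$.

### 2.3 Toolkit

We use the following form of recursive scaling [Gab85, KS97, FN18]. Appendix A contains the proof.

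**Lemma 2.1.** *Let $\Lambda\ge1$ be an integer, and suppose that every node is reachable from $S$. Then $d(S,\cdot)$ can be computed from $O(\Lambda\log(nW\Lambda))$ successive $\Lambda$-steps and arithmetic at individual nodes. Each step is for an integer $\Gamma\le2\Lambda nW$ and for weights $(2\Lambda w)_\phi$, where $\phi$ is an integer potential for $2\Lambda w$ with values in $[0,2\Lambda nW]$.*

A *ranking* of a DAG is an integer function $\pi$ that strictly increases along every edge.

**Lemma 2.2** (see [HXX25, HJS26a]). *Exact SSSP in a DAG with a polynomially bounded ranking reduces to exact SSSP in the underlying undirected graph, with polynomially bounded weights.*

*Proof.* Let $M$ exceed the weight of every directed path. Give the edge $(u,v)$ the undirected weight $w(u,v)+M(\pi(v)-\pi(u))$. A path from $s$ to $v$ then weighs $M(\pi(v)-\pi(s))$ plus its original weight, plus at least $2M$ for each edge traversed backwards. Subtracting the first term from the undirected distance gives $d(s,v)$ if $v$ is reachable, and at least $2M$ otherwise. ∎

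**Lemma 2.3** ([Thu97, KP98, GH16]). *In the CONGEST model, let a subgraph of the network be given, together with an $O(\log n)$-bit value at each node. In $\tilde O(\sqrt n+D)$ rounds, with high probability, every node can learn the sum and the minimum of the values in its connected component of the subgraph.*

## 3 Schematic Reduction to Crude Approximation

We use the approximation algorithm only as an *$\alpha$-ball oracle*. Given a weighted graph, a set $S$, and a radius $r\ge0$, such an oracle returns a set $R$ with
$$\mathrm{Ball}(S,r)\subseteq R\subseteq\mathrm{Ball}(S,\alpha r).$$
To implement it, attach a new source to $S$ by edges of weight zero, and return the nodes whose estimate is at most $\alpha r$. For $r=0$ the answer is exact.

Our only other operation is an *exchange*, in which every node shows a constant number of values to its neighbors.

**Lemma 3.1 (First Main Lemma).** *Let $\alpha,K\ge2$ and $q\ge1$ be integers with $K^q\ge\Gamma$, and let $\Lambda=48\alpha(20\alpha)^q$. In a graph $G$ with non-negative integer weights, a $\Lambda$-step for $S$ and $\Gamma$ can be computed with $O(qK)$ exchanges and $O(qK)$ calls to an $\alpha$-ball oracle on subgraphs of $G$.*

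Call a set $S$ *closed* if $\mathrm{Ball}(S,0)=S$. Given a closed set $S$, an integer $k\ge1$, and a radius $\rho>0$, we compute a *ramp* $g:V\to\{0,\dots,k\}$. We grow sets $S=R_0\subseteq\dots\subseteq R_{k-1}$. The value $g(v)$ is the least $j$ with $v\in R_j$, or $k$ if there is none. For $j=1,\dots,k-1$ we proceed as follows.

**Step 1.** Let $T_j$ consist of $R_{j-1}$ and every node $v$ that has an edge $(u,v)$ with $u\in R_{j-1}$ and $w(u,v)\le(j-g(u))\rho$.

**Step 2.** Call the oracle with $T_j$ and radius $\rho$, obtaining $R_j'$.

**Step 3.** Call the oracle with $R_j'$ and radius $0$, obtaining $R_j$.

**Lemma 3.2.** *For any valid answers of the oracle:*

1. *$g=0$ on $S$, and $g(v)\le g(u)$ whenever $d(u,v)=0$;*
2. *$d(S,v)\le(\alpha+1)\rho j$ for all $v\in\mathrm{Ball}(T_j,\alpha\rho)$, and $g(v)=k$ whenever $d(S,v)\ge2\alpha k\rho$;*
3. *$g(v)\le g(u)+2d(u,v)/\rho+1$ for all $u,v$.*

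*Proof.* Claim 1 holds because every $R_j$ is closed.

For Claim 2 we use induction on $j$. Since $R_i\subseteq\mathrm{Ball}(T_i,\alpha\rho)$ for $i\ge1$, every $u\in R_{j-1}$ has $d(S,u)\le(\alpha+1)\rho\,g(u)$. A node added to $T_j$ through $u$ is therefore at distance at most
$$(\alpha+1)\rho\,g(u)+(j-g(u))\rho\le(\alpha+1)\rho(j-1)+\rho$$
from $S$. The nodes of $R_{j-1}$ satisfy the same bound. Adding $\alpha\rho$ completes the induction. The second statement follows from $(\alpha+1)(k-1)<2\alpha k$.

For Claim 3, consider an edge $(x,y)$ and a node $z$ with $d(y,z)\le\rho$. Let $j=g(x)+\lfloor w(x,y)/\rho\rfloor+1$. If $j<k$, then $y\in T_j$ and so $z\in R_j$. Otherwise $g(z)\le k\le j$. In both cases
$$g(z)\le g(x)+w(x,y)/\rho+1.\tag{1}$$
Now cut a shortest path from $u$ to $v$ greedily into pieces, each consisting of one edge followed by a maximal subpath of weight at most $\rho$. Such a subpath and the first edge of the next piece together weigh more than $\rho$. Hence there are at most $d(u,v)/\rho+1$ pieces. Summing (1) over them proves the claim. ∎

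Call $f:V\to\mathbb Z_{\ge0}$ *$r$-smooth* if $f(v)\le f(u)+d(u,v)/r+2$ for all $u,v$, and $f(v)\le f(u)$ whenever $d(u,v)=0$.

**Lemma 3.3.** *From an $r$-smooth function $f$, one can compute an $r/(20\alpha K)$-smooth function $f'$ with $O(K)$ exchanges and oracle calls, such that $f'\ge K(f-2)$ and $f'$ vanishes wherever $f$ does.*

*Proof.* For $i\ge0$, let $S_i=\{v:f(v)\le2i\}$ and $L_i=S_{i+1}\setminus S_i$. By smoothness, $S_i$ is closed, and $d(S_i,v)\ge r$ for $v\notin S_{i+1}$. Let $g_i$ be a ramp for $S_i$ with $k=2K$ and $\rho=r/(4\alpha K)$. By Lemma 3.2, $g_i$ equals $0$ on $S_i$ and $2K$ outside $S_{i+1}$.

Set $f'=\sum_ig_i$. This function vanishes on $S_0$, and for $v\in L_i$ we have $f'(v)=2Ki+g_i(v)\ge K(f(v)-2)$.

*Smoothness.* Pairs at distance zero are covered by Lemma 3.2(1). For general $u,v$, the difference $g_i(v)-g_i(u)$ can be positive in only three cases: $u\in L_i$, or $v\in L_i$, or both $u\in S_i$ and $v\notin S_{i+1}$.

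The first two cases account for at most two indices. Each contributes at most $2d(u,v)/\rho+1$.

Suppose that the third case holds for $c\ge1$ indices. Then $f(v)-f(u)\ge2c+1$, so $d(u,v)\ge(2c-1)r\ge cr$. These indices contribute $2Kc\le d(u,v)/\rho$.

In total, $f'(v)-f'(u)\le5d(u,v)/\rho+2$, as required.

*Cost.* We compute all ramps at once, with each node of $L_i$ keeping track of $g_i$. Step 1 is one exchange. For Step 2 we make a single oracle call on the disjoint union of the graphs $G[L_i]$. Within $L_i$, the sources are the nodes of $T_j\cap L_i$, where $T_j$ is the set of the $i$-th ramp.

Let $R$ be the answer. We claim that $S_i\cup(R\cap L_i)$ is a valid answer for the $i$-th ramp in $G$. It is clearly contained in $\mathrm{Ball}(T_j,\alpha\rho)$. Conversely, take a path of weight at most $\rho$ from $T_j$ to a node $v\notin S_i$. By Lemma 3.2(2), it stays in $S_{i+1}$. If it meets $S_i$, the node following its last visit to $S_i$ belongs to $T_j$ by Step 1. In either case, a suffix of the path starts in $T_j$ and lies in $L_i$. Hence $v\in R$.

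Step 3 is handled in the same way, using $T_j\subseteq R_j'$. ∎

*Proof of Lemma 3.1.* Let $f_0$ be a ramp for $\mathrm{Ball}(S,0)$ with $k=8$ and $\rho=\Gamma/(32\alpha)$. It is $\Gamma/(64\alpha)$-smooth. Apply Lemma 3.3 $q$ times, obtaining $f_1,\dots,f_q$. Then $f_q$ vanishes on $S$ and is $r$-smooth for
$$r=\frac{\Gamma}{64\alpha(20\alpha K)^q}\le1.$$

Let $\psi=rf_q/3$. Along an edge of weight zero, $f_q$ does not increase. Along an edge of weight $w\ge1$, it increases by at most $w/r+2\le3w/r$. So $\psi$ is a potential.

If $d(S,v)\ge\Gamma/2$, then $f_0(v)=8$. The inequality $f_{i+1}\ge K(f_i-2)$ gives $f_i(v)\ge4K^i+4$ by induction. Hence $\psi(v)\ge4K^qr/3=\Gamma/\Lambda$. ∎

**Corollary 3.4.** *For $2\le\alpha\le n$, exact SSSP takes $2^{O(\sqrt{\log n\log\alpha})}$ exchanges of $O(\log n)$-bit values and calls to an $\alpha$-ball oracle. All calls are on subgraphs of $G$ with polynomially bounded reduced weights.*

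*Proof.* Round $\alpha$ up to an integer. One call with radius $nW$ finds the reachable nodes, and we discard the others. Combine Lemmas 2.1 and 3.1 with
$$q=\left\lceil\sqrt{\log n/\log\alpha}\,\right\rceil,\qquad K=\left\lceil(2\Lambda nW)^{1/q}\right\rceil.$$
Both $\Lambda$ and $K$ are $2^{O(\sqrt{\log n\log\alpha})}$, and so is the total cost $O(\Lambda qK\log n)$. All numbers that occur are rationals with $O(\log n)$ bits. ∎

## 4 Schematic Reduction to Acyclic Graphs

A *DAG call* is an exact SSSP computation in a DAG that has polynomially bounded weights and comes with a polynomially bounded ranking. By Lemma 2.2, an algorithm for undirected graphs can answer it. In this section, $n$ always denotes the number of nodes of the input, even when we work on a subgraph.

**Lemma 4.1 (Second Main Lemma).** *The algorithm of Section 4.5 solves exact directed SSSP with high probability. It makes $O(\log^8n)$ DAG calls, each with $O(n\log^3n)$ nodes and $O(m\log^5n)$ edges.*

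### 4.1 Hierarchies and Their DAGs

Let $G$ be strongly connected, and let $\beta\ge1$ be an integer. A *hierarchy of quality $\beta$* is a rooted tree of *clusters*. Each cluster is a connected set of nodes, and the same set may occur more than once. The root is $V$, and the leaves are exactly the clusters of size one.

Each inner cluster $C$ has an integer bound $\Delta_C\ge1$, no larger than that of its parent, and a *penalty* $p_C:C\to\{0,\dots,\Delta_C\}$. We require:

- **(H1)** $d_G(u,v)\le\Delta_C$ for all $u,v\in C$.
- **(H2)** $p_C$ is $\beta$-Lipschitz on $C$.
- **(H3)** Each child of $C$ is *early* or *late*. The early children partition $\{p_C>0\}$, and the late children partition $\{p_C<\Delta_C\}$. An edge between two different children of the same kind has weight at least $\Delta_C/\beta$.

A hierarchy is *thin* if it has height $O(\log n)$ and every node lies in $O(\log n)$ clusters of each depth.

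A hierarchy and a non-empty set $S$ define a DAG. It has nodes $\mathrm{in}_C(v)$ and $\mathrm{out}_C(v)$ for each cluster $C$ and $v\in C$, and a hub $z_C$ for each inner cluster. Its source has an edge of weight $0$ to $\mathrm{in}_V(v)$ for each $v\in S$. A leaf $C=\{v\}$ contributes the edge $\mathrm{in}_C(v)\to\mathrm{out}_C(v)$ of weight $0$. An inner cluster $C$ contributes the following edges.

| Edge | Weight | For every |
|---|---|---|
| $\mathrm{in}_C(v)\to z_C$ | $0$ | $v\in C$ |
| $\mathrm{in}_C(v)\to\mathrm{in}_A(v)$ | $0$ | child $A$ and $v\in A$ |
| $z_C\to\mathrm{in}_A(v)$ | $\Delta_C$ | child $A$ and $v\in A$ |
| $\mathrm{out}_A(u)\to\mathrm{in}_B(v)$ | $w(u,v)$ | early child $A$, late child $B$, and edge $(u,v)\in A\times B$ |
| $\mathrm{out}_A(v)\to\mathrm{out}_C(v)$ | $0$ | early child $A$ and $v\in A$ |
| $\mathrm{out}_B(v)\to\mathrm{out}_C(v)$ | $p_C(v)$ | late child $B$ and $v\in B$ |

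To obtain a ranking when the height is at most $h$, give the source rank $-1$ and the root the interval $[0,8^{h+1}]$. If a cluster has the interval $[a,a+8b]$, its in-nodes get rank $a$, its hub $a+b$, and its out-nodes $a+8b$. Its early children get the interval $[a+2b,a+3b]$, and its late children get $[a+4b,a+5b]$. For $h=O(\log n)$, these ranks are polynomially bounded.

**Lemma 4.2.** *Suppose that the hierarchy has quality $\beta$ and height at most $h$, where $h\ge1$. Let $y(v)$ be the distance from the source to $\mathrm{out}_V(v)$. Then $y=0$ on $S$, $y\ge d_G(S,\cdot)$, and $y$ is $h\beta$-Lipschitz on $V$. In particular, $y/(h\beta)$ is a $2h\beta$-step for $S$ and every $\Gamma$.*

*Proof.* Write $x_C(v)$, $y_C(v)$, and $\mu_C$ for the distances from the source to $\mathrm{in}_C(v)$, $\mathrm{out}_C(v)$, and $z_C$. A path in the DAG changes its underlying node only along an edge of $G$ or through a hub. By (H1), this gives $y\ge d_G(S,\cdot)$.

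Every $v\in C$ lies in an early child, or lies in a late child and has $p_C(v)=0$. Induction from the leaves therefore gives $y_C(v)\le x_C(v)$ for all clusters, so $y=0$ on $S$. For an inner cluster it also gives the upper bound in
$$\mu_C\le y_C(v)\le\mu_C+\Delta_C.\tag{2}$$
Every path from the source to an out-node of $C$, or of a child of $C$, passes through an in-node of $C$. This gives the lower bound in (2), and also $y_A\ge\mu_C$ for every child $A$.

We now show by induction that $y_C$ is $i\beta$-Lipschitz on $C$ if the subtree of $C$ has height at most $i$. A leaf contains no edge. Let $(u,v)$ be an edge of weight $w$ in an inner cluster $C$. If $w\ge\Delta_C/\beta$, then (2) suffices. Otherwise, $u$ and $v$ do not lie in different children of the same kind. There are two cases.

*Case 1: $y_C(u)=y_A(u)$ for an early child $A$.* If $v\in A$, use $y_C(v)\le y_A(v)$ and induction. Otherwise $p_C(v)=0$, and $v$ lies in a late child $B$. Then
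$$y_C(v)\le y_B(v)\le x_B(v)\le y_A(u)+w.$$

*Case 2: $y_C(u)=y_B(u)+p_C(u)$ for a late child $B$.* If $v\in B$, then induction and (H2) give
$$y_C(v)\le y_B(v)+p_C(v)\le y_C(u)+(i-1)\beta w+\beta w.$$
Otherwise $p_C(v)=\Delta_C$, and (2) and (H2) give
$$y_C(v)\le\mu_C+p_C(v)\le y_B(u)+p_C(u)+\beta w.\qquad∎$$

### 4.2 Building a Hierarchy by Random Cuts

Both of our constructions use the following top-down process, with integer parameters $\gamma$ and $h$. For each cluster $X$ with at least two nodes, a *rule* supplies two things:

- an integer $\Delta\ge1$ that satisfies (H1) and is at most the parent's bound;
- a function $g$ that is $1$-Lipschitz on $X$ and for which $\gamma g$ is integral.

We then draw $j\in\{0,\dots,h-1\}$ uniformly and independently, and set $\Delta_X=\Delta$ and
$$p_X(v)=\min\{\Delta,\max\{0,\ \gamma h\,g(v)-j\Delta\}\}.$$
Call an edge *short* if its weight is less than $\Delta/\gamma$. The early children are the components of $\{p_X>0\}$ under short edges. The late children are the components of $\{p_X<\Delta\}$ under short edges. For every outcome of $j$,
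$$g>0\text{ on early children},\qquad g<\Delta/\gamma\text{ on late children}.\tag{3}$$

**Lemma 4.3.** *If the rule ensures that the tree has height at most $h=O(\log n)$, the process yields a hierarchy of quality $\gamma h$. This hierarchy is thin with high probability.*

*Proof.* Properties (H1)–(H3) hold by construction. Fix a node $v$, and let $Z_i$ be the number of clusters of depth $i$ that contain it. In any cluster, at most one value of $j$ gives $0<p_X(v)<\Delta$. So $v$ enters two children with probability at most $1/h$, and otherwise at most one. For $0\le t\le1$, this gives
$$\mathbb E\left[(1+t)^{Z_{i+1}}\right]\le\mathbb E\left[\big((1+t)(1+t/h)\big)^{Z_i}\right]\le\mathbb E\left[\big(1+t(1+2/h)\big)^{Z_i}\right].$$
Starting from $t=e^{-2}$, we can apply this $h$ times without the parameter exceeding $1$. Since $Z_0=1$, we get $\mathbb E[(1+e^{-2})^{Z_i}]\le2$ for all $i\le h$. Markov's inequality and a union bound complete the proof. ∎

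### 4.3 Exact Distances from One Hierarchy

Fix a thin hierarchy of $G$ with polylogarithmic quality $\beta$ and $\Delta_V=n^{O(1)}$. We will need exact distances inside connected sets $X$. The paths that certify (H1) may leave $X$, so we add edges to replace them.

A *cell* of a cluster $C$ is a connected component of $G[X\cap C]$. For every cell of every inner cluster $C$, choose a center in the cell. Join it in both directions to every other node of the cell by *star edges* of weight $\Delta_C$. Let $G_X$ be $G[X]$ together with all star edges. By (H1), distances in $G_X$ are at least those in $G$. Since $X$ is a cell of the root, $G_X$ is strongly connected.

**Lemma 4.4.** *Given an integer potential $\phi$ for $G_X$, one can build, with high probability and without any DAG call, a thin hierarchy of quality $O(\beta\log n)$ for $G_X$ with the reduced weights $w_\phi$.*

*Proof.* We first describe the nodes that lie well inside a cluster of the given hierarchy. The *core* of the root is $V$. For a child $A$ of $C$, the core of $A$ consists of the nodes $v\in A$ such that every closed walk of $G$ through $v$ of weight at most $\Delta_C/(3\beta)$ stays in $A$.

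Let $v$ lie in the core of an inner cluster $C$. Bounds do not increase down the tree, so a closed walk through $v$ of weight at most $\Delta_C/(3\beta)$ stays in $C$. By (H2), $p_C$ differs from $p_C(v)$ by at most $\Delta_C/3$ on this walk. All its edges are lighter than $\Delta_C/\beta$. With (H3), we obtain:

> **(i)** If $p_C(v)>\Delta_C/3$, then $v$ lies in the core of an early child. If $p_C(v)<2\Delta_C/3$, then $v$ lies in the core of a late child.

Next, let $(u,v)$ be a star edge of weight $\delta$ with both ends in the core of $C$. By (H1), $u$ and $v$ lie on a closed walk of $G$ of weight at most $2\delta$. If $2\delta\le\Delta_C/(3\beta)$, the walk stays in $C$, and so $p_C(v)-p_C(u)\le2\beta\delta$. Otherwise $p_C(v)-p_C(u)\le\Delta_C<6\beta\delta$. Hence:

> **(ii)** In $G_X$, the penalty $p_C$ is $6\beta$-Lipschitz on the nodes of $X$ in the core of $C$.

We run the process of Section 4.2 on $G_X$ with weights $w_\phi$ and $\gamma=288\beta$. Each new cluster $Z$ is assigned an old cluster $C$, subject to the invariant that *$Z$ lies in the core of $C$ and in a single cell of $C$*. The new root $X$ is assigned the old root.

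If $|Z|\ge2$, then $C$ is an inner cluster. Any two nodes of $Z$ are within distance $2\Delta_C$ of each other in $G_X$, in both directions. Their potentials therefore differ by at most $2\Delta_C$, and their reduced distance is at most $\Delta:=4\Delta_C$.

Let $\tau=\Delta_C/(24\beta)$, so that $\Delta/\gamma=\tau/3$. Let $\sigma=\max_Z\phi-\min_Z\phi$ be the *spread* of $Z$. The rule has two cases.

*Case 1: $\sigma>\tau$.* Use
$$g=\max\nolimits_Z\phi-\sigma/3-\phi.$$
This function is $1$-Lipschitz for $w_\phi$ because $\phi(u)-\phi(v)\le w_\phi(u,v)$. By (3), every child has spread at most $2\sigma/3$. The children stay assigned to $C$, and the invariant persists.

*Case 2: $\sigma\le\tau$.* Use
$$g=\frac{p_C-\Delta_C/3}{6\beta}-\left(\phi-\min\nolimits_Z\phi\right).$$
By (ii), this function is $1$-Lipschitz for $w_\phi$. By (3), the early children of $Z$ have $p_C>\Delta_C/3$. The late children have
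$$p_C<\Delta_C/3+6\beta(\tau/3+\tau)=2\Delta_C/3.$$
By (i), each node of a child $Z'$ of $Z$ thus lies in the core of a child of $C$ of the same kind as $Z'$.

We claim that all nodes of $Z'$ lie in the same such child, and in one cell of it. It suffices to consider a short edge $(u,v)$ in $Z'$. Let $A$ be the child for $u$. The unreduced weight of the edge is less than $\tau/3+\sigma\le\Delta_C/(18\beta)$.

- If it is an edge of $G$, then $v\in A$ by (H3), and $u$ and $v$ share a cell of $A$.
- If it is a star edge of a cell $Q$, then every node of $Q$ lies on a closed walk through $u$ of weight less than $\Delta_C/(9\beta)$. Since $u$ is in the core of $A$, we get $Q\subseteq X\cap A$. As $Q$ is connected in $G$, it lies in one cell of $A$.

This proves the claim. We assign $Z'$ to $A$, and the invariant persists.

In both cases $\gamma g$ is integral. Along any branch, Case 2 moves one level down the old hierarchy, and Case 1 shrinks a positive integer spread by a factor $2/3$. The spread never grows and starts at no more than $2\Delta_V$. So the height is $O(\log n)$, and Lemma 4.3 applies. ∎

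**Lemma 4.5.** *For any non-empty $S\subseteq X$, the exact distances from $S$ and to $S$ in $G_X$ can be computed, with high probability, by $O(\beta\log^3n)$ DAG calls. The numbers of nodes and edges of each DAG exceed those of $G_X$ by a factor $O(\log^2n)$.*

*Proof.* We apply Lemma 2.1 to $G_X$. Multiplying all weights, bounds, and penalties by $2\Lambda$ preserves the hierarchy and its quality. For each potential that arises, Lemmas 4.4 and 4.2 give a $\Lambda$-step with one DAG call, where $\Lambda=O(\beta\log^2n)$. The height bound in Lemma 4.4 can be fixed before $\Lambda$, since it only requires the multiplier to be $O(n)$.

For distances to $S$, reverse all edges, replace $p_C$ by $\Delta_C-p_C$, and swap early and late children. This gives a hierarchy of the same quality for the reversed graph. ∎

### 4.4 Restoring the Quality

**Lemma 4.6.** *Let $G$ have positive integer weights and all distances at most $2U$, where $U=n^{O(1)}$ is a power of two. Given a thin hierarchy with root bound $2U$ and polylogarithmic quality $\beta$, one can build, with high probability, a thin hierarchy with root bound $2U$ and quality $\beta_0=O(\log^2n)$. This takes $O(\beta\log^5n)$ DAG calls. Neither $\beta_0$ nor the constants in the thinness bounds depend on the given hierarchy.*

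*Proof.* Let identifiers have $\lambda=O(\log n)$ bits. We run the process of Section 4.2 on $G$ with $\gamma=8\lambda$. A child inherits the bound of its parent unless we say otherwise.

Consider a cluster $X$ with $k$ nodes and bound $\Delta$. Put $R=\Delta/8$ and $\rho=\Delta/\gamma=R/\lambda$. In the rule below, distances $d$ and balls refer to $G_X$, which is defined from the given hierarchy. They are computed by Lemma 4.5. For any $S$, both $d(S,\cdot)$ and $-d(\cdot,S)$ are $1$-Lipschitz on $X$ in $G$.

As in [BNW22, ABC+24], we first classify the nodes by sampling. Draw $O(\log n)$ independent uniform nodes of $X$, and compute the distances from and to each. Call $v$ *out-light* if fewer than a quarter of the samples are within distance $R$ from $v$. Define *in-light* symmetrically. By Hoeffding's inequality, with high probability every out-light node has $|\mathrm{Ball}(v,R)|<k/3$ and every other node has $|\mathrm{Ball}(v,R)|\ge k/6$. The same holds for in-light nodes in the reversed graph.

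*Case 1: some node $x$ is neither out-light nor in-light.* We cut twice. For $X$ we use $g=d(x,\cdot)-R$. By (3), the early children avoid $\mathrm{Ball}(x,R)$ and so have at most $5k/6$ nodes. On the late children, $d(x,\cdot)<2R$.

For each late child that is not a leaf, we use $g=2R-d(\cdot,x)$, still measured in $G_X$. Its late children satisfy $d(\cdot,x)>R$ and so have at most $5k/6$ nodes. Its early children satisfy $d(\cdot,x)<2R$. Any two of their nodes have
$$d_G(u,v)\le d(u,x)+d(x,v)<4R,$$
so we give them the bound $\Delta/2$.

*Case 2: otherwise.* Suppose that the set $S_0$ of out-light nodes has at least $k/2$ elements. We adapt the halving argument of Chang and Ghaffari [CG21], maintaining $|\mathrm{Ball}(S_i,i\rho)|\ge k/3$.

If $|\mathrm{Ball}(S_i,(i+1)\rho)|\le2k/3$, we stop and use $g=d(S_i,\cdot)-i\rho$. By (3), all children then have at most $2k/3$ nodes. If not, we split $S_i$ by the $(i+1)$-th bit of the identifiers. For one of the two parts, the ball of radius $(i+1)\rho$ has at least $k/3$ nodes. This part becomes $S_{i+1}$.

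We stop at some $i<\lambda$, because $S_\lambda$ would be a single out-light node whose ball of radius $R$ has at least $k/3$ nodes.

If fewer than $k/2$ nodes are out-light, then at least $k/2$ are in-light. We then argue in the reversed graph and use $g=(i+1)\rho-d(\cdot,S_i)$.

*Analysis.* A cluster with $\Delta\le\gamma$ has no short edges, so its children are leaves. The bounds of inner clusters are therefore integral powers of two, and $\gamma g$ is always integral. Each application of the rule takes at most two levels, and it either shrinks the size by a factor $5/6$ or halves the bound. The height is thus at most some $h=O(\log n)$ that depends only on $n$ and $U$. Lemma 4.3 gives $\beta_0=8\lambda h$.

Each cluster uses Lemma 4.5 $O(\log n)$ times. We process all clusters of one depth in lockstep, merging their DAGs at a common source. This gives $O(\log^2n)\cdot O(\beta\log^3n)$ calls. ∎

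### 4.5 The Algorithm

**Step 1.** Make the weights positive as in Section 2.1. Let $U$ be the least power of two exceeding $n$ times the largest weight. Add edges $(s,v)$ and $(v,s)$ of weight $U$ for every $v\ne s$. Finite distances from $s$ do not change, and unreachable nodes now have distance $U$.

**Step 2.** For $0\le i\le\log_2U$, let $w_i=\max\{w,2^i\}$. For $i=\log_2U$, all weights equal $U$. A root with $\Delta_V=2U$ and $p_V\equiv2U$, whose children are the singletons, then forms a hierarchy of quality $2$.

**Step 3.** For $i=\log_2U-1,\dots,0$, regard the current hierarchy as one for $w_i$, and replace it using Lemma 4.6.

**Step 4.** Apply Lemma 4.5 with $X=V$ and $S=\{s\}$.

*Proof of Lemma 4.1.* We have $w_i\le w_{i+1}\le2w_i$. A hierarchy of quality $\beta_0$ for $w_{i+1}$ is therefore a hierarchy of quality $2\beta_0$ for $w_i$. Each of the $O(\log n)$ iterations of Step 3 thus makes $O(\log^7n)$ calls and restores quality $\beta_0$. Step 4 is correct because $w_0=w$, and $G_V$ has the same distances as $G$.

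At any one depth of a hierarchy under construction, the graphs $G_X$ have $O(n\log n)$ nodes and $O(m\log n+n\log^3n)$ edges in total. Lemma 4.5 then gives the size bounds. If a thinness bound is violated or a rule fails, we abort. With high probability, this does not happen. ∎

## 5 CONGEST Model Implementation

Let $N^{(c)}$ be the network obtained from $N$ by replacing each processor by a clique of $c$ copies and each link by a complete bipartite graph. It has $cn$ nodes and diameter $D$. The network $N$ simulates one of its rounds in $O(c^2)$ rounds, also in the Broadcast CONGEST model.

*Proof of Theorem 1.1(a).* We implement Corollary 3.4. An exchange takes $O(1)$ broadcast rounds. Exchanges also tell the endpoints of each edge its reduced weight and whether it belongs to the current subgraph.

For a call to the ball oracle, we run $\mathcal A$ on $N^{(2)}$. The first copies carry the current subgraph. The second copies are joined by edges of weight zero, in both directions, along all links. For each $v\in S$, an edge of weight zero leads from its second copy to its first. The source is the second copy of $s$. A call takes $O(T(2n,D)+D)$ rounds, including synchronization. ∎

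*Proof of Theorem 1.2(a).* We say that a graph $F$ is *represented* if it is stored as a minor of $N^{(c)}$ for a polylogarithmic $c$. That is, the nodes of $F$ are disjoint connected *branch sets* in $N^{(c)}$, and each edge is stored at a link between the branch sets of its endpoints.

By Lemma 2.3, applied to $N^{(c)}$, each of the following takes $\tilde O(\sqrt n+D)$ rounds on a represented graph:

- making polylogarithmically many bits per node known in its branch set and across its edges;
- computing sums and minima over all connected components of a subgraph.

Two operations keep a graph represented, and each increases $c$ by a polylogarithmic factor.

1. Make polylogarithmically many copies of each node, and add edges between copies of the same node or of adjacent nodes. For this we copy the branch sets.
2. Take a family of connected sets in which each node occurs polylogarithmically often, and add for each set a new node adjacent to its members. The new branch set is a fresh copy of the union of their branch sets. The new node may also be identified with one of the members.

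A fresh copy of all of $N$ similarly provides a node adjacent to everything. We use it for the edges added in Step 1 and for the source of a DAG.

The clusters of one depth form a represented disjoint union by the first operation. So do their intersections with the old clusters, whose components are the cells. The second operation adds the star edges. The hierarchies of Lemma 4.4 and their DAGs arise from the graphs $G_X$ in the same way, because all clusters are connected.

Each graph used by the algorithm is obtained from $G$ by a constant number of these operations, so $c$ stays polylogarithmic. In particular, $c$ does not grow over the iterations of Step 3, since the hierarchy passed from one iteration to the next consists of node sets of $G$ itself.

A cluster is named by its smallest identifier together with its sequence of early and late turns. This takes $O(\log n)$ bits and determines its ranks. The rules use only sums, minima, and components. To sample a node, we take the minimum of random keys. The algorithm performs polylogarithmically many such operations.

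Finally, we answer each DAG call by Lemma 2.2. We give weight zero to the links inside branch sets and run the undirected algorithm on $N^{(c)}$. This takes $O(c^2\,T(cn,D))$ rounds, and Lemma 4.1 completes the proof. ∎

## 6 PRAM Implementation and Additional Results

### 6.1 PRAM Model

*Proof of Theorem 1.1(b).* In Corollary 3.4, an exchange takes work $O(m)$ and depth $O(\log n)$. Each call is on a subgraph of $G$ with one new source. Placing this source first extends any topological order. ∎

*Proof of Theorem 1.2(b).* We store a hierarchy as a list of pairs, each consisting of a cluster and a node. Processing one depth, forming the cells, and writing down a DAG require sorting, prefix sums, and undirected connected components on inputs of size $\tilde O(m)$. All of these take near-linear work and polylogarithmic depth [JáJ92], and we use them polylogarithmically often. Sorting by rank gives a topological order. The claim follows from Lemmas 4.1 and 2.2. ∎

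*Proof of Corollary 1.3.* An algorithm for Problem 2 solves all the others. Problem 2 reduces to Problem 1 by Theorem 1.2, and to Problem 3 by Theorem 1.1. An algorithm for Problem 4 gives an exact algorithm for sorted DAGs by Theorem 1.1(b), and then one for Problem 2 by Theorem 1.2(b). Regularity absorbs the growth of the instances. ∎

### 6.2 Streaming and Low-Diameter Decompositions

**Corollary 6.1.** *Let $2\le\alpha\le n$. Suppose that $\alpha$-approximate directed SSSP on $n+1$ nodes takes $P$ passes over an arbitrarily ordered edge stream and $M$ bits of memory. Then exact directed SSSP on $n$ nodes takes $2^{O(\sqrt{\log n\log\alpha})}P$ passes and $M+O(n\log n)$ bits.*

*Proof.* The reduction of Section 3 stores $O(\log n)$ bits per node. From these, the current subgraph and its weights can be computed on the fly. An exchange takes one pass. ∎

A directed *low-diameter decomposition* with loss $\sigma$ and parameter $\Delta$ is a random ordered partition of $V$ with two properties [BNW22]. Any two nodes in one part are at distance at most $\Delta$ in $G$. Each edge $e$ leads to an earlier part with probability at most $\sigma w(e)/\Delta$. Such decompositions can be computed from exact distances [ABC+24]. We obtain a converse.

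**Corollary 6.2.** *Let $2\le\sigma\le n/4$ be an integer. In the PRAM model, exact directed SSSP reduces, with high probability, to $\kappa=2^{O(\sqrt{\log n\log\sigma})}$ low-diameter decompositions with loss $\sigma$, on graphs with $n+1$ nodes and $O(m)$ edges. The additional work is $\kappa m$ and the additional depth is $\kappa$.*

*Proof.* By Corollary 3.4, it suffices to implement a $4\sigma$-ball oracle. As weights are integers, a radius $r=0$ may be replaced by $1/(8\sigma)$. We then scale all weights so that $r$ is a positive integer.

Add a node $z$ with edges of weight zero to $S$ and edges of weight $r$ from all nodes. Decompose with $\Delta=4\sigma r$. The part containing $z$ lies in $\{z\}\cup\mathrm{Ball}(S,4\sigma r)$.

Each $v\in\mathrm{Ball}(S,r)$ lies with $z$ on a cycle of weight at most $2r$. With probability at least $1/2$, no edge of this cycle leads to an earlier part, and then $v$ is in the part of $z$. We return the union of these parts, without $z$, over $O(\log n)$ independent runs. ∎

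## 7 Conclusion and Discussion

The two demands of the scaling approach turn out to be different in nature. Domination can be supplied by a reduction, as long as the approximation ratio is subpolynomial. Handling directed graphs is part of the exact problem itself, even for undirected inputs. To improve exact SSSP by a polynomial factor, it is therefore enough to get such an improvement for finding a set between a directed ball and a ball of $n^{o(1)}$ times the radius.

Our reductions do not reach single-source reachability, which corresponds to an unbounded ratio. Whether exact SSSP reduces to reachability with overhead $n^{o(1)}$ remains open. We also do not know whether polylogarithmically many calls suffice in Theorem 1.1 for constant $\alpha$, or whether the reduction of Theorem 1.2 can be made deterministic.

## Appendix A: From Steps to Exact Distances

*Proof of Lemma 2.1.* Let $M=2\Lambda$. We maintain an integer potential $\phi\ge0$ for $Mw$ that vanishes on $S$. The reduced distance of a node $v$ from $S$ is then $M\,d(S,v)-\phi(v)\ge0$. We also maintain an integer upper bound $\Gamma$ on all reduced distances. Initially, $\phi=0$ and $\Gamma=MnW$.

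While $\Gamma\ge M$, we compute a $\Lambda$-step $\psi$ for the reduced weights and add $\lfloor\psi\rfloor$ to $\phi$. The reduced weights are integers, so $\lfloor\psi\rfloor$ is a potential for them, and $\phi$ remains a potential for $Mw$. Afterwards, every reduced distance is at most
$$\max\{\Gamma/2,\ \Gamma-\Gamma/\Lambda+1\}\le\left(1-\frac{1}{2\Lambda}\right)\Gamma.$$
We round the right-hand side down to obtain the new $\Gamma$.

After $O(\Lambda\log(nW\Lambda))$ iterations we have $\Gamma<M$. Then $d(S,v)=\lceil\phi(v)/M\rceil$ for every $v$. ∎
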